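# The optimal shape of a wrapped flat-top kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** All flat-top kernels give the same convergence rates, so rates cannot decide between the wrapped sinc kernel, the wrapped trapezoid kernel and their relatives. We ask how close one fixed kernel shape, with only its smoothing parameter tuned, can stay to the best kernel for the unknown circular density. For densities whose characteristic function has nonincreasing modulus, we derive the exact worst-case asymptotic ratio of the mean integrated squared errors. It is $2$ for the wrapped sinc kernel and $9/5$ for the usual wrapped trapezoid kernel. Its minimum over all shapes is $1.4392\ldots$, the square of the positive root of $x\tanh x=1$. Exactly one shape attains this minimum, and it is a new flat-top kernel given in closed form. We also determine the full trade-off between this guarantee and efficiency at supersmooth densities. Without the monotonicity condition, a weighted average of two wrapped sinc kernels stays within a factor $1.755$ of every kernel with a nonincreasing characteristic function. For bounded densities, least squares cross-validation attains all these constants.

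## 1 Introduction

Let $\Theta_1,\dots,\Theta_n$ be independent angles with a square-integrable density $f$ on $[0,2\pi)$. A kernel is any real, square-integrable, periodic function $K$ with integral one. It defines the estimator
$$\hat f(\theta)=\frac1n\sum_{j=1}^nK(\theta-\Theta_j),$$
whose errors we write as $\mathrm{ISE}[K]:=\int_0^{2\pi}(\hat f-f)^2$ and $\mathrm{MISE}[K]:=\mathrm E\,\mathrm{ISE}[K]$.

Watson and Leadbetter (1963) found the kernel that minimizes the MISE on the real line. Its whole shape depends on $f$ and $n$. In practice one fixes a shape and tunes a single smoothing parameter. Flat-top kernels, whose characteristic function equals one near the origin, then adapt their convergence rate to the smoothness of $f$ (Davis, 1977; Devroye, 1992; Politis and Romano, 1999). Tsuruta (2026) establishes such MISE rates on the circle for wrapped flat-top kernels.

These rates hold however the characteristic function descends from one to zero, and the advice on that descent conflicts. Politis and Romano (1999) recommend a trapezoid and reject the sinc kernel. Chacón et al. (2007) observe that the sinc kernel minimizes the constant in an upper bound for the MISE. Glad et al. (2007) also prefer it, after comparing the two under power-law decay. In the experiments of Tsuruta (2026) with wrapped normal and wrapped Cauchy data, the sinc kernel wins under the theoretical smoothing parameter, while the trapezoid kernel wins under a data-driven one.

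Three other lines of work concern kernel shape. Cline (1988) shows that admissible kernels have nonnegative unimodal characteristic functions, which leaves a large class. Hansen (2005) chooses a kernel order numerically by minimax regret over normal mixtures, and our criterion is in the same spirit. Dalelane (2005) and Rigollet (2006) estimate the entire shape from the data, and match the best kernel with a nonincreasing characteristic function up to remainder terms.

This study determines the exact price of fixing the shape in advance, and the shape for which that price is smallest. To our knowledge, neither was known. We do not assume that the shape has a flat top or bounded support. Both properties come out of the optimization.

Section 2 states the worst-case results. Section 3 compares five kernels and treats the selection of the smoothing parameter. Section 4 concludes, and the Appendix contains the proofs.

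## 2 Worst-case properties of wrapped kernel functions

Put $\phi_t(f):=\int_0^{2\pi}f(\theta)e^{it\theta}d\theta$, $p_t:=|\phi_t(f)|^2$ and $P:=\sum_{t\ge1}p_t<\infty$. With $\lambda_t=\phi_t(K)$, Parseval's identity gives (Tsuruta, 2026, Theorem 1)
$$\pi n\,\mathrm{MISE}[K]=\sum_{t\ge1}\left\{np_t|1-\lambda_t|^2+(1-p_t)|\lambda_t|^2\right\}.\tag{1}$$
Termwise minimization gives the Watson–Leadbetter coefficients $\lambda_t=np_t/\{1+(n-1)p_t\}\in[0,1]$ and the benchmark
$$M_n^{\rm WL}(f):=\inf_K\mathrm{MISE}[K]=\frac1{\pi n}\sum_{t\ge1}\frac{np_t(1-p_t)}{1+(n-1)p_t}.\tag{2}$$

**Definition 1.** A *taper* is a left-continuous function $g:(0,\infty)\to\mathbb R$, not identically zero, such that $|g|$ lies below a bounded, nonincreasing, square-integrable function. We set $g(0):=1$ and
$$V:=\int_0^\infty g(x)^2dx,\qquad \ell:=\sup\{x\ge0: g=1\text{ on }[0,x]\}.$$
For $\nu>0$, the wrapped kernel with taper $g$ and its best MISE are
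$$K_{\nu,g}(\theta):=\frac1{2\pi}\Big\{1+2\sum_{t\ge1}g(t/\nu)\cos t\theta\Big\},\qquad M_n(f;g):=\inf_{\nu>0}\mathrm{MISE}[K_{\nu,g}].$$
We call $g$ a *monotone flat-top taper* if it is nonincreasing, has bounded support, and has $\ell>0$.

The wrapped trapezoid kernel has the taper that equals one on $[0,1]$ and falls linearly to zero at $c$. The case $c=1$ is the wrapped sinc kernel. Definition 1 also covers the wrapped normal and wrapped Cauchy kernels, and tapers that oscillate or change sign.

We use three successively stronger conditions on $f$.

- **D0)** $p_t>0$ for infinitely many $t$.
- **D1)** $p_1\ge p_2\ge\cdots$, and every $p_t$ is positive.
- **D2)** Condition D1) holds, and $p_{\lceil bt\rceil}/p_t\to0$ as $t\to\infty$ for every $b>1$.

Condition D0) excludes only trigonometric polynomials. By (2) and Fatou's lemma, it implies $nM_n^{\rm WL}(f)\to\infty$, so terms of order $1/n$ are negligible. Condition D1) imposes no rate of decay. Condition D2) holds for the non-uniform von Mises densities and all wrapped stable densities, including the wrapped normal and wrapped Cauchy.

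**Definition 2.** The *worst-case ratio* of a taper $g$ is
$$\rho(g):=\sup_{f\text{ satisfying D1)}}\ \limsup_{n\to\infty}\frac{M_n(f;g)}{M_n^{\rm WL}(f)}.$$

This ratio is unchanged by a dilation $g(x)\mapsto g(ax)$. It is governed by the function
$$m(z):=\int_0^\infty\Big(1-\frac{(1-g(x))^2}{z^2}\Big)_+dx,\qquad 0<z<1.$$
Throughout, $V/0:=\infty$.

**Theorem 1.** *Every taper satisfies*
$$\rho(g)\ge\sup_{0<z<1}\Big\{z^2+\frac V{m(z)}\Big\}.\tag{3}$$
*For a monotone flat-top taper, equality holds. In that case, for every $n$ and every $f$ with nonincreasing $(p_t)$,*
$$M_n(f;g)\le\rho(g)\Big\{M_n^{\rm WL}(f)+\frac{1+P}{\pi n}\Big\}.\tag{4}$$

**Remark 1.** A single positive density, which extends to an entire function, gives (3) for all tapers at once. Hence assuming that $f$ is analytic would not lower the constant.

For the trapezoid, $V=(c+2)/3$ and $m(z)=1+2(c-1)z/3$. The expression in (3) is convex in $z$, so
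$$\rho=\max\Big\{\frac{c+2}3,\ \frac{3(c+1)}{2c+1}\Big\}.$$
This equals $2$ for the sinc kernel and $9/5$ for the recommended value $c=2$. The best trapezoid has $c=1+3/\sqrt2$ and $\rho=1+1/\sqrt2\approx1.707$. The upper bound $2$ for the sinc kernel is the familiar comparison between ideal projection and ideal linear shrinkage (see Donoho and Johnstone, 1994).

Let $\rho_*=1.4392\ldots$ be the unique number greater than one with
$$\int_0^1\frac{dz}{\rho_*-z^2}=1,\qquad\text{equivalently}\qquad\sqrt{\rho_*}\tanh\sqrt{\rho_*}=1.$$
Put $c_*:=\{\rho_*/(\rho_*-1)\}^2\approx10.74$ and
$$g_*(x):=\begin{cases}1&\text{if } 0\le x\le1,\\[2pt] 1-\sqrt{\rho_*\,(1-x^{-1/2})}&\text{if } 1<x<c_*,\\[2pt] 0&\text{if } x\ge c_*.\end{cases}$$

**Theorem 2.** *Every taper satisfies $\rho(g)\ge\rho_*$. Equality holds if and only if $g$ is a dilation of $g_*$.*

**Remark 2.** Under Condition D1), the kernel $K_{\nu,g_*}$ thus has asymptotic MISE efficiency at least $1/\rho_*\approx69.5\%$ relative to the kernel designed with full knowledge of $f$. The guarantees for the sinc and usual trapezoid kernels are $50\%$ and $55.6\%$. The optimal taper is far from a trapezoid. It leaves its flat top with a vertical tangent and has a long, low tail.

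The standard parametric circular densities satisfy Condition D2), so one may wish to give them extra weight. For $1\le k\le r$ with $r>1$, define
$$I(k,r):=\int_0^1\frac{dz}{\min\{k,\ r-z^2\}}.$$
Let $g_{k,r}$ equal one on $[0,1]$, and let
$$g_{k,r}(x):=\Big(1-\sqrt{r-\min\{k,\sqrt{rk/x}\}}\Big)_+\qquad\text{for }x>1.$$

**Theorem 3.** *(a) For every taper $g$ and every $f$ satisfying Condition D2),*
$$\lim_{n\to\infty}\frac{M_n(f;g)}{M_n^{\rm WL}(f)}=\kappa(g):=\frac V\ell .$$
*(b) A taper with $\kappa(g)\le k$ and $\rho(g)\le r$ exists if and only if $I(k,r)\le1$. In that case $g_{k,r}$ is such a taper.*

**Remark 3.** Part (a) shows that a flat top is necessary for $\rho(g)<\infty$. It is in line with the calculations of Watson and Leadbetter (1963) and Davis (1977) for exponentially decaying characteristic functions. Up to a factor $\pi$, $\kappa(g)$ is the quantity minimized by Chacón et al. (2007, Remark 2). Part (b) places their choice, the sinc taper $g_{1,2}$, at one end of a curve of optimal compromises. The other end is $g_{\rho_*,\rho_*}=g_*$.

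Many multimodal mixtures violate Condition D1). For general $f$, we use the benchmark of Dalelane (2005) and Rigollet (2006):
$$M_n^{\rm mon}(f):=\inf\{\mathrm{MISE}[K]:1\ge\phi_1(K)\ge\phi_2(K)\ge\dots\ge0\}.$$
This infimum includes the von Mises, wrapped normal, wrapped Cauchy and monotone flat-top kernels, at all smoothing parameters. Under Condition D1) it equals $M_n^{\rm WL}(f)$. Put
$$\tilde\rho(g):=\sup_{f\text{ satisfying D0)}}\limsup_{n\to\infty}\frac{M_n(f;g)}{M_n^{\rm mon}(f)},\qquad\tilde m(z):=\sup_{y>0}\,y\Big(1-\frac{(1-g(y))^2}{z^2}\Big).$$

**Theorem 4.** *For a monotone flat-top taper,*
$$\tilde\rho(g)=\sup_{0<z<1}\Big\{z^2+\frac V{\tilde m(z)}\Big\}.\tag{5}$$
*Moreover, for every $n$ and every square-integrable density,*
$$M_n(f;g)\le\tilde\rho(g)\Big\{M_n^{\rm mon}(f)+\frac P{\pi n}\Big\}.\tag{6}$$
*Let $\alpha=0.7548\ldots$ solve $\alpha^3+\alpha^2=1$. Let $g_{\rm step}$ equal $1$ on $[0,1]$, $\alpha^2$ on $(1,1+1/\alpha]$, and $0$ afterwards. Then $\tilde\rho(g_{\rm step})=1+\alpha$.*

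**Remark 4.** The sinc kernel has $\tilde\rho=2$ and the usual trapezoid kernel has $\tilde\rho=17/8$, which reverses their order in Remark 1. The kernel with taper $g_{\rm step}$ is a weighted average of two wrapped sinc kernels, and it improves on both. We do not determine the infimum of $\tilde\rho$. Theorems 2 and 4 place it in $[\rho_*,1+\alpha]$.

## 3 Numerical comparison and smoothing parameter selection

### 3.1 Comparison with previously introduced kernels

Table 1 evaluates the three constants. It also reports the limit of $M_n(f;g)/M_n^{\rm WL}(f)$ when $p_t$ is asymptotically proportional to $t^{-q}$. All entries come from closed formulas, which are given at the end of the Appendix.

**Table 1.** Asymptotic MISE ratios. The smallest entry in each column is in bold.

| Taper | $\kappa(g)$ | $q=4$ | $q=2$ | $\rho(g)$ | $\tilde\rho(g)$ |
|---|---|---|---|---|---|
| Sinc | **1** | 1.200 | 1.273 | 2 | 2 |
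| Trapezoid, $c=2$ | 1.333 | **1.053** | 1.152 | 1.800 | 2.125 |
| $g_{1.1,\,1.6}$ | 1.091 | 1.104 | 1.122 | 1.595 | 2.091 |
| $g_*$ | 1.439 | 1.062 | **1.043** | **1.439** | 2.249 |
| $g_{\rm step}$ | 1.430 | 1.110 | 1.114 | 1.688 | **1.755** |

The taper $g_*$ pays its full worst-case price at supersmooth densities. The taper $g_{1.1,1.6}$ loses only $9\%$ there, and it improves on the usual trapezoid in each of $\kappa$, $\rho$ and $\tilde\rho$.

### 3.2 Smoothing parameter selector

For $n\ge2$, let $\hat f_\nu$ be the estimator with kernel $K_{\nu,g}$. The least squares cross-validation selector $\hat\nu$ minimizes
$$\mathrm{CV}(\nu):=\int_0^{2\pi}\hat f_\nu^2-\frac2{n(n-1)}\sum_{j\ne k}K_{\nu,g}(\Theta_j-\Theta_k)$$
over $\nu\in\{1,\dots,n\}$. Write $M_n^\circ$ for the minimum of $\mathrm{MISE}[K_{\nu,g}]$ over the same set.

**Theorem 5.** *Let $g$ be a monotone flat-top taper and let $f$ be bounded. For each $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, $g$ and $\|f\|_\infty$, such that*
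$$\big|\mathrm E\,\mathrm{ISE}[K_{\hat\nu,g}]-M_n^\circ\big|\le\varepsilon M_n^\circ+C/n.$$
*Under Condition D0), $\mathrm E\,\mathrm{ISE}[K_{\hat\nu,g}]/M_n(f;g)\to1$.*

**Remark 5.** The least favorable densities in Theorems 1 and 4 are bounded. Over bounded densities, the constants of Section 2 are therefore exact for the cross-validated estimator as well. The proof follows the classical approach of Stone (1984). We give it because we need a remainder free of logarithms: for the wrapped normal density, the benchmark itself has order only $\sqrt{\log n}/n$.

## 4 Conclusion

For densities whose characteristic function has nonincreasing modulus, fixing the kernel shape in advance costs a factor of exactly $\rho_*=1.4392\ldots$ in the worst case. Only the flat-top taper $g_*$ achieves this factor. The tapers $g_{k,r}$ connect it to the sinc kernel through all optimal compromises, and cross-validation adds no asymptotic cost.

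The lower bounds concern dilations of one fixed shape. They do not apply to shapes that vary with $n$ or with the data. The asymptotic ratios also exclude trigonometric polynomials, for which the remainders in (4) and (6) have the same order as the risk. The infimum of $\tilde\rho$ and the small-sample behavior of the new kernels remain open.

## Appendix A Proofs

Put
$$B(y):=\int_0^y(1-g(x))^2dx,\qquad J(\sigma):=\inf_{y>0}\frac{V+\sigma B(y)}y .$$
Since $g$ tends to zero, $B(y)/y\to1$ as $y\to\infty$, and so $J(\sigma)\le\sigma$.

A left-continuous function has at most countably many discontinuities. Hence a taper is locally Riemann integrable, and the domination in Definition 1 gives $\nu^{-1}\sum_{t\ge1}g(t/\nu)^2\to V$ as $\nu\to\infty$. For a monotone flat-top taper,
$$\nu V-1\le\sum_{t\ge1}g(t/\nu)^2\le\nu V.\tag{7}$$
Since $\int_u^1(1-u^2/z^2)dz=(1-u)^2$ for $0\le u\le 1$, Fubini's theorem gives
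$$\int_0^1m(z)\,dz=\int_0^\infty(1-|1-g(x)|)_+^2dx\le V,\tag{8}$$
with equality if and only if $0\le g\le1$ almost everywhere.

**Lemma 1.** *For every taper and every $\sigma>0$,*
$$\liminf_{T\to\infty}\ \inf_{\nu>0}\ \frac1T\Big\{\sum_{t\ge1}g(t/\nu)^2+\sigma\sum_{t=1}^T(1-g(t/\nu))^2\Big\}\ge J(\sigma).$$

*Proof.* Take any sequence of pairs $(T,\nu)$ with $T\to\infty$, and pass to a subsequence with $T/\nu\to y\in[0,\infty]$. If $0<y<\infty$, the expression converges to $\{V+\sigma B(y)\}/y$ by Riemann sums. If $y=0$, its first part is asymptotic to $\nu V/T\to\infty$. If $y=\infty$, then $g(t/\nu)\to0$ uniformly over $t\ge\varepsilon T$ for each $\varepsilon>0$, so the lower limit is at least $\sigma\ge J(\sigma)$. ∎

**Lemma 2.** *Let $A:(0,\infty)\to[0,\infty)$ be lower semicontinuous with $A(y)/y\to1$ as $y\to\infty$, and let $1\le r<\infty$. Suppose that*
$$\inf_{y>0}\frac{V+\sigma A(y)}y\le\frac{r\sigma}{1+\sigma}$$
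*for all rational $\sigma>0$. Then for each $z\in(0,1)$ there is $y_z>0$ with*
$$y_z-A(y_z)/z^2\ge V/(r-z^2).$$

*Proof.* The infimum is nondecreasing in $\sigma$, so the hypothesis extends to all real $\sigma>0$. Take $\sigma=(r-z^2)/z^2$. The infimum is then at most $\sigma z^2<\sigma$. The function being minimized tends to $\infty$ at zero and to $\sigma$ at infinity, so it attains its infimum at some $y_z$. Divide $V+\sigma A(y_z)\le\sigma z^2y_z$ by $\sigma z^2=r-z^2$. ∎

**Lemma 3.** *The function $g_{k,r}$ is a monotone flat-top taper with*
$$\ell=1,\qquad m(z)=\frac k{\min\{k,r-z^2\}},\qquad V=kI(k,r).$$

*Proof.* Monotonicity and $\ell=1$ are clear, and the support is bounded because $r>1$. Let $u=\sqrt{r-k}$. For $0<w<1$, let $\mu(w)$ be the length of $\{x:1-g_{k,r}(x)<w\}$. Then $\mu(w)=1$ for $w\le u$, and $\mu(w)=rk/(r-w^2)^2$ for $w>u$. By Fubini's theorem, $z^2m(z)=\int_0^z2w\mu(w)dw$. This equals $z^2$ for $z\le u$. For $z>u$ it equals
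$$u^2+rk\Big(\frac1{r-z^2}-\frac1k\Big)=\frac{kz^2}{r-z^2}.$$
The value of $V$ follows from equality in (8). ∎

### Proof of Theorem 1

*Lower bound.* Let $(\sigma_j)_{j\ge1}$ list the positive rationals, each infinitely often. Put $T_0=0$ and $T_j=j!$ for $j\ge1$. Choose integers $1=n_0<n_1<\cdots$ growing so fast that $a_j:=\sigma_j/n_j$ decreases and
$$T_ja_j\le\min\{e^{-4T_j^2},\ 2^{-j}/n_{j-1}\}.$$
Set $p_t=a_j$ for $T_{j-1}<t\le T_j$, and
$$f_0(\theta):=\frac1{2\pi}\Big\{1+2\sum_{t\ge1}\sqrt{p_t}\cos t\theta\Big\}.\tag{9}$$
Since $\sqrt{p_t}\le e^{-2t^2}$, this is a positive density that extends to an entire function. It satisfies Condition D1), and $n_j\sum_{t>T_j}p_t\le1$.

Fix a rational $\sigma>0$, and let $n=n_j$ with $j\to\infty$ along $\sigma_j=\sigma$. Consider the kernel with $\lambda_t=1$ for $t\le T_{j-1}$, $\lambda_t=\sigma/(1+\sigma)$ for $T_{j-1}<t\le T_j$, and $\lambda_t=0$ afterwards. By (1),
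$$\pi n\,\mathrm{MISE}[K]\le T_{j-1}+\frac{\sigma T_j}{1+\sigma}+1=T_j\Big\{\frac\sigma{1+\sigma}+o(1)\Big\}.\tag{10}$$
On the other hand, $np_t\ge\sigma$ for all $t\le T_j$, and $\sum_{t\ge1} p_tg(t/\nu)^2\le\|g\|_\infty^2P$. Hence (1) and Lemma 1 give $\pi nM_n(f_0;g)\ge T_j\{J(\sigma)-o(1)\}$.

It follows that $J(\sigma)\le\rho(g)\sigma/(1+\sigma)$. By definition $\rho(g)\ge1$. If $\rho(g)$ is finite, Lemma 2 with $A=B$ gives
$$\frac V{\rho(g)-z^2}\le\int_0^{y_z}\Big(1-\frac{(1-g(x))^2}{z^2}\Big)dx\le m(z),\qquad0<z<1.\tag{11}$$
This proves (3).

*Upper bound.* Let $g$ be a monotone flat-top taper and let $r$ be the right side of (3). Then $1\le r\le1+V/\ell$. We first show that
$$B(y)\le\big(\sqrt{ry}-\sqrt V\big)_+^2\qquad\text{for all }y>0.\tag{12}$$
For $0<z<1$, put $s=r-z^2$. Then
$$z^2\{y-m(z)\}\le(r-s)\Big(y-\frac Vs\Big)=ry+V-sy-\frac{rV}s\le\big(\sqrt{ry}-\sqrt V\big)^2.$$
If $ry\le V$, the factor $y-V/s$ is negative. In all cases, therefore, $z^2\{y-m(z)\}$ is at most the right side of (12).

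Now take $z=1-g(y)$. If $z=0$, then $B(y)=0$. If $0<z<1$, monotonicity of $g$ gives $B(y)=z^2\{y-m(z)\}$. If $z=1$, then $B(y)=\lim_{w\uparrow1}w^2\{y-m(w)\}$. This proves (12).

Let $\lambda_t$ be the Watson–Leadbetter coefficients, with $\lambda_0=1$. Put $\Lambda=\sum_{t\ge0}\lambda_t^2$ and $\nu=r\Lambda/V$. For every integer $T\ge1$,
$$\sum_{t=0}^{T-1}(1-g(t/\nu))^2\le\nu B(T/\nu)\le r\big(\sqrt T-\sqrt\Lambda\big)_+^2\le r\sum_{t=0}^{T-1}(1-\lambda_t)^2.$$
The three steps use monotonicity, (12), and the triangle inequality in $\mathbb R^T$. Multiplying by $p_{T-1}-p_T\ge0$ and summing over $T$ yields
$$\sum_{t\ge1}p_t(1-g(t/\nu))^2\le r\sum_{t\ge1}p_t(1-\lambda_t)^2.$$
For the variance, (7) gives
$$\sum_{t\ge1}(1-p_t)g(t/\nu)^2\le r\Lambda\le r\Big\{\sum_{t\ge1}(1-p_t)\lambda_t^2+1+P\Big\}.$$
By (1), inequality (4) holds with $r$ in place of $\rho(g)$. Under Condition D1), $nM_n^{\rm WL}(f)\to\infty$, so $\rho(g)\le r$. ∎

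### Proof of Theorem 2

We may assume $\rho(g)<\infty$. Integrating (11) over $z$ and using (8) gives
$$\int_0^1\frac{dz}{\rho(g)-z^2}\le1,$$
that is, $\rho(g)\ge\rho_*$. For $g_*=g_{\rho_*,\rho_*}$, Lemma 3 gives $V=\rho_*$ and $z^2+V/m(z)=\rho_*$ for all $z$. Theorem 1 then gives $\rho(g_*)=\rho_*$.

Conversely, suppose that $\rho(g)=\rho_*$, and dilate $g$ so that $V=\rho_*$. Equality must hold in (8), so $0\le g\le1$ almost everywhere. Also $m(z)=\rho_*/(\rho_*-z^2)$ for almost every $z$, and hence for every $z$ because $m$ is monotone. Both inequalities in (11) are therefore equalities. The second one forces
$$1-g\le z\ \text{ on }(0,y_z],\qquad1-g\ge z\ \text{ on }(y_z,\infty)\tag{13}$$
almost everywhere. By left-continuity, (13) and $0\le g\le1$ hold everywhere.

To identify $y_z$, note that for every $w\in(0,1)$,
$$w^2y_z-B(y_z)\le w^2m(w)=\frac{\rho_*w^2}{\rho_*-w^2},$$
with equality at $w=z$. Comparing derivatives in $w^2$ gives $y_z=\rho_*^2/(\rho_*-z^2)^2$. This is an increasing bijection from $(0,1)$ onto $(1,c_*)$, and its inverse is $1-g_*$. Thus (13) gives $g=g_*$. ∎

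### Proof of Theorem 3

(a) Let $N=\max\{t\ge0:np_t\ge1\}$, which tends to infinity with $n$. Fix $b>1$, and put $S=\lfloor N/b\rfloor$ and $T=\lceil b(N+1)\rceil$. Condition D2) gives $np_S\to\infty$ and $np_T\to0$. It also gives $p_{2t}\le p_t/4$ for large $t$. Summing over dyadic blocks yields
$$n\sum_{t\ge T}p_t\le2Tnp_T=o(N).$$
By (2),
$$(1-o(1))(S-P)\le\pi nM_n^{\rm WL}(f)\le T+o(N).$$
Letting $b\downarrow1$ shows that $\pi nM_n^{\rm WL}(f)\sim N$.

If $\ell>0$, take $\nu=T/\ell$. Then $g(t/\nu)=1$ for $t\le T$, so $\pi nM_n(f;g)\le TV/\ell+o(N)$. Hence the upper limit of the ratio is at most $V/\ell$.

For any fixed $\sigma$, eventually $np_t\ge\sigma$ for all $t\le S$. By Lemma 1, the lower limit of the ratio is at least $J(\sigma)/b$. For $y_1>\ell$, left-continuity gives $B(y_1)>0$, so $\inf_{y\ge y_1}B(y)/y>0$. Hence $J(\sigma)\ge V/y_1$ for large $\sigma$. Let $b\downarrow1$ and $y_1\downarrow\ell$.

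(b) Suppose that $\kappa(g)\le k$ and $\rho(g)\le r$. Then $m(z)\ge\ell\ge V/k$, and (11) gives $m(z)\ge V/(r-z^2)$. By (8), $I(k,r)\le1$.

Conversely, if $I(k,r)\le1$, then Lemma 3 and Theorem 1 give
$$\kappa(g_{k,r})=kI(k,r)\le k,\qquad\rho(g_{k,r})=\sup_{0<z<1}\big[z^2+I(k,r)\min\{k,r-z^2\}\big]\le r.\qquad∎$$

### Proof of Theorem 4

*Lower bound.* Keep $T_j,n_j,a_j$ from the proof of Theorem 1. Define $f_1$ by (9), now with $p_{T_j}=T_ja_j$ and with all other $p_t$ equal to zero. This is a positive bounded density satisfying Condition D0). The bound (10) still holds, and the kernel used there has nonincreasing coefficients.

Put $A(y)=y(1-g(y))^2$. It is lower semicontinuous because $g$ is nonincreasing and left-continuous. For $n=n_j$ with $\sigma_j=\sigma$, (1) and (7) give
$$\pi n\,\mathrm{MISE}[K_{\nu,g}]\ge\nu V+\sigma T_j(1-g(T_j/\nu))^2-1-P\ge T_j\inf_{y>0}\frac{V+\sigma A(y)}y-1-P.$$
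If $\tilde\rho(g)$ is finite, Lemma 2 therefore applies with $r=\tilde\rho(g)\ge1$. It gives $\tilde m(z)\ge V/(\tilde\rho(g)-z^2)$. So $\tilde\rho(g)$ is at least the right side of (5).

*Upper bound.* Let $r\in[1,1+V/\ell]$ be the right side of (5). Define $\beta(a)=(1-g(1/a))^2$ for $a>0$, and $\beta(0)=1$. This function is nonincreasing and lower semicontinuous, and it vanishes for $a\ge1/\ell$. We claim that for all $\sigma>0$ and $\lambda\in[0,1]$,
$$\inf_{a\ge0}\{Va+\sigma\beta(a)\}\le\frac{r\sigma}{1+\sigma}\le r\{\lambda^2+\sigma(1-\lambda)^2\}.\tag{14}$$
The second inequality follows by minimizing over $\lambda$. For the first, put $z^2=r/(1+\sigma)$. If $z\ge1$, take $a=0$. If $z<1$, upper semicontinuity shows that the supremum defining $\tilde m(z)$ is attained at some $y$. Since $\tilde m(z)\ge V/(r-z^2)=V/(\sigma z^2)$, the point $a=1/y$ satisfies $Va+\sigma\beta(a)\le\sigma z^2$, as required.

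Let $\bar\beta$ be the greatest convex minorant of $\beta$. Then
$$\bar\beta(r\lambda^2/V)\le r(1-\lambda)^2,\qquad0\le\lambda\le1.\tag{15}$$
This is clear if $\lambda=0$ or if the left side vanishes. Otherwise $\bar\beta$ has a negative subgradient at $r\lambda^2/V$, which we write as $-V/\sigma$. That point then minimizes $Va+\sigma\bar\beta(a)$, and (14) gives (15).

We now choose $\nu$ at random. The set $\{\beta=\bar\beta\}$ is closed and contains $0$ and $[1/\ell,\infty)$. The function $\bar\beta$ is affine across each complementary interval $(a^-,a^+)$. Let $U$ be uniform on $(0,1)$, and put $Q(a)=a$ on $\{\beta=\bar\beta\}$. For $a\in(a^-,a^+)$, put $Q(a)=a^+$ if $U\le(a-a^-)/(a^+-a^-)$, and $Q(a)=a^-$ otherwise. Then $Q$ is nondecreasing, $\mathrm E\,Q(a)=a$, and $\mathrm E\,\beta(Q(a))=\bar\beta(a)$.

Given a kernel $K$ with $1\ge\lambda_1\ge\lambda_2\ge\dots\ge0$, set
$$Q_t=Q(r\lambda_t^2/V),\qquad\nu=\sum_{t\ge1}Q_t.$$
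The sum has finite mean. If $\nu=0$ we use the constant kernel, which equals $K_{\nu,g}$ for all small $\nu$. Since $Q_t$ is nonincreasing in $t$, we have $\nu\ge tQ_t$. Hence $(1-g(t/\nu))^2=\beta(\nu/t)\le\beta(Q_t)$. Averaging (1) over $U$ and using (7) and (15) gives
$$\pi nM_n(f;g)\le r\sum_{t\ge1}\{np_t(1-\lambda_t)^2+\lambda_t^2\}\le r\{\pi n\,\mathrm{MISE}[K]+P\}.$$
Under Condition D0), $nM_n^{\rm mon}(f)\to\infty$. This proves (5) and (6).

*The two-step taper.* We use $1-\alpha^2=\alpha^3$ and $\alpha^2(1+\alpha)=1$. For $g_{\rm step}$, with $w=z^2$,
$$V=1+\alpha^3,\qquad\tilde m(z)=\max\{1,\ (1+1/\alpha)(1-\alpha^6/w)\}.$$
The two branches meet at $w=\alpha^4$. For $w\le\alpha^4$, we have $w+V/\tilde m\le\alpha^4+\alpha^3+1=1+\alpha$, with equality at $w=\alpha^4$. On $[\alpha^4,1]$, the function $w+V/\tilde m$ is convex in $w$. At $w=1$ we have $\tilde m=V/\alpha$, so its value is again $1+\alpha$. ∎

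### Proof of Theorem 5

Let $g$ vanish beyond $c$. Constants $C$ depend only on $g$ and $\|f\|_\infty$; note that $P\le\pi\|f\|_\infty$. Sums over $t$ run over $t\ge1$. For $1\le\nu\le n$, write
$$\lambda_t=g(t/\nu),\quad b_\nu=n\sum p_t(1-\lambda_t)^2,\quad H_\nu=\pi n\,\mathrm{ISE}[K_{\nu,g}],\quad R_\nu=\mathrm EH_\nu.$$
Let $\nu_0$ minimize $R_\nu$ over $\{1,\dots,n\}$, and let $\lambda_t^0$ be its coefficients. By (1) and (7), $R_\nu\ge b_\nu+\nu V-1-P$. So for integer $\nu$,
$$b_\nu+\nu+b_{\nu_0}+\nu_0\le C(R_\nu+1).\tag{16}$$

Put $e_t(\theta)=e^{it\theta}-\phi_t(f)$, $d_\nu=\sum\lambda_t^2|e_t|^2$, and
$$L_t=\frac1n\sum_j\mathrm{Re}\{e_t(\Theta_j)\overline{\phi_t(f)}\},\qquad U_t=\frac1{n(n-1)}\sum_{j\ne k}e_t(\Theta_j)\overline{e_t(\Theta_k)}.$$
Parseval's identity gives
$$X_\nu:=H_\nu-R_\nu=-2n\sum\lambda_t(1-\lambda_t)L_t+(n-1)\sum\lambda_t^2U_t+\frac1n\sum_j\{d_\nu(\Theta_j)-\mathrm Ed_\nu(\Theta_j)\}$$
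and
$$\pi n\,\mathrm{CV}(\nu)=H_\nu-2n\sum\lambda_t(L_t+U_t)-n(P+\tfrac12).$$
Consequently,
$$H_{\hat\nu}\le H_{\nu_0}+Y_{\hat\nu},\qquad Y_\nu:=2n\sum(\lambda_t-\lambda_t^0)(L_t+U_t).\tag{17}$$

We bound the sixth moments of these terms. Let $w_t\in[-1,1]$ vanish for $t>cn$, and put $s=\sum w_t^2p_t$. The function $\psi(\theta)=\mathrm{Re}\sum w_t\overline{\phi_t(f)}e^{it\theta}$ satisfies $\mathrm E\psi(\Theta_1)^2\le Cs$. By the Cauchy–Schwarz inequality, $\|\psi\|_\infty^2\le cns$. Rosenthal's (1970) inequality states that $\mathrm E(\sum_j\xi_j)^6\le C\{(n\mathrm E\xi_1^2)^3+n\mathrm E\xi_1^6\}$ for centered i.i.d. variables. It yields
$$\mathrm E\Big(n\sum w_tL_t\Big)^6\le C(ns)^3.\tag{18}$$
For $w_t=\lambda_t(1-\lambda_t)$ we have $ns\le b_\nu$. For $w_t=\lambda_t-\lambda_t^0$ we have $ns\le b_\nu+b_{\nu_0}$.

Next let $w_t\in[0,1]$ vanish for $t>c\nu$, and put $h(x,y)=\mathrm{Re}\sum w_te_t(x)\overline{e_t(y)}$. This function is symmetric and has mean zero in each argument. It satisfies $\|h\|_\infty\le4c\nu$, and Parseval's identity gives $\sup_x\mathrm Eh(x,\Theta_1)^2\le C\nu$. Rosenthal's inequality for degenerate $U$-statistics (Giné et al., 2000, Section 2) states, with $h=h(\Theta_1,\Theta_2)$, that
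$$\mathrm E\Big(\sum_{j\ne k}h(\Theta_j,\Theta_k)\Big)^6\le C\big\{n^6(\mathrm Eh^2)^3+n^4\mathrm E[(\mathrm E[h^2\mid\Theta_1])^3]+n^2\mathrm Eh^6\big\}.$$
The right side is at most $C(n^6\nu^3+n^2\nu^5)$. Since $\nu\le n$,
$$\mathrm E\Big(n\sum w_tU_t\Big)^6\le C\nu^3.\tag{19}$$
Finally, $0\le d_\nu\le4c\nu$, so the last term of $X_\nu$ has sixth moment at most $C\nu^6/n^3\le C\nu^3$.

Put $Z_\nu=|X_\nu|+|Y_\nu|$. Combining these bounds with (16) gives $\mathrm EZ_\nu^6\le C(R_\nu+1)^3$. For $0<\eta<1$, define
$$W=\eta+\max_{\nu\in\{1,\dots,n\}}\{Z_\nu-\eta(R_\nu+1)\}_+.$$
Using $(x-a)_+\le x^6/a^5$ and (16), we obtain
$$\mathrm EW\le\eta+C\eta^{-5}\sum_{\nu\ge1}\nu^{-2}=:C_\eta.$$
For all candidates $\nu$ we have $Z_\nu\le\eta R_\nu+W$. Together with (17), this gives
$$(1-\eta)R_{\hat\nu}\le H_{\nu_0}+W,\qquad(1-\eta)R_{\nu_0}-W\le H_{\hat\nu}\le(1+\eta)R_{\hat\nu}+W.$$
Taking expectations and choosing $\eta$ small proves the first assertion.

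For the second, define $R_\nu$ for all real $\nu>0$. Monotonicity of $g$ and (7) give $R_{\lceil\nu\rceil}\le R_\nu+V+1+P$. Also $R_{\sqrt n}=o(n)$, whereas $R_\nu\ge nV-1-P$ for $\nu>n$. Hence $M_n^\circ=M_n(f;g)+O(1/n)$. Under Condition D0), $nM_n(f;g)\to\infty$, and the assertion follows. ∎

### Calculation of Table 1

*The columns $\kappa$ and $\rho$.* These follow from Theorems 1 and 3 and Lemma 3. For $g_{1.1,1.6}$ we have $I=0.9919$, $\kappa=1.1I$ and $\rho=1+0.6I$. For $g_{\rm step}$ we have $m(z)=1+\alpha^{-1}(1-\alpha^6/z^2)_+$. The expression in (3) is convex in $z^2$ on each side of $\alpha^6$, and comparing endpoints shows that its supremum is at $z=1$.

*The column $\tilde\rho$.* Write $w=z^2$.

- For the sinc taper and for $g_{1.1,1.6}$, we have $\tilde m=1$, so $\tilde\rho=1+V$.
- For the trapezoid, the choice $y=1+w/3$ gives $\tilde m\ge(1+w/3)(1-w/9)$, with equality at $w=1$. The resulting bound in (5) is convex in $w$, with endpoint values $4/3$ and $17/8$.
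- For $g_*$, we have $\tilde m=1$ if $w\le\rho_*/2$, and $\tilde m=\rho_*^2/\{4w(\rho_*-w)\}$ otherwise. The supremum in (5) is $25\rho_*/16$, attained at $w=5\rho_*/8$.

*The columns $q=2$ and $q=4$.* This is the classical calculation of Watson and Leadbetter (1963). Let $p_t\sim\gamma t^{-q}$ with $q>1$, and put $D=(q-1)\int_0^\infty(1-g(x))^2x^{-q}dx$. Since $g$ has bounded support, any nearly optimal $\nu$ tends to infinity. Riemann sums in (1) and (2) then give
$$\pi n\,\mathrm{MISE}[K_{\nu,g}]\sim\nu V+\frac{n\gamma D\nu^{1-q}}{q-1},\qquad\pi nM_n^{\rm WL}(f)\sim(n\gamma)^{1/q}\int_0^\infty\frac{dx}{1+x^q}.$$
Minimizing over $\nu$ gives the limiting ratio
$$\frac{q^2\sin(\pi/q)}{\pi(q-1)}\,(V^{q-1}D)^{1/q}.$$
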